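# A Converse to Mirror Descent based Query Release in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study interactive private query release when the $n$ records range over the unit ball of a Banach space $X$ and the adaptively chosen linear queries range over the dual unit ball. The Mirror Descent mechanism of Jain and Thakurta answers exponentially many such queries if $X$ has a uniformly convex potential. We prove the converse. If, for a single $n\ge2$, any $(1,\frac1{120n})$-differentially private mechanism answers $Cn^4\log n$ queries with a sufficiently small constant error, then such a potential exists. Hence, at a fixed small error and under $(1,n^{-2})$-privacy, a Banach space admits either $\exp(\Omega(n/\log n))$ queries or only $O(n^4\log n)$, according to whether it is superreflexive. We show that the exponent $4$ is optimal. We also show that the best exponent of uniform convexity determines the exponent of the error in the sample complexity, up to a factor of two and an additive constant.

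## 1 Introduction

In interactive query release, a curator holds sensitive records and answers a stream of linear queries, each of which may depend on the earlier answers. With independent noise, $n$ records support roughly $n^2$ queries under differential privacy. Hardt and Rothblum [7] showed that exponentially many queries can be answered over a finite universe by maintaining a public approximation to the data. Gupta, Roth and Ullman [6] abstracted this method as *Iterative Database Construction* (IDC).

Jain and Thakurta [10] identified the geometry behind these constructions. Any bounded potential that is uniformly convex with respect to the norm dual to the queries gives a Mirror Descent based IDC (MD-IDC). Its error depends on the dimension only through the potential. This covers $L_p$ norms, group norms and Schatten norms. It leaves open whether uniform convexity is a requirement of their method or of the problem itself.

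For online learning, Srebro, Sridharan and Tewari [20], building on Pisier [17], showed that uniform convexity is necessary. For privacy with $\delta>0$ there is reason to expect the opposite. Thresholds on the real line are the standard obstruction to online learning, so they admit no IDC with boundedly many updates. Yet Bun, Steinke and Ullman [3] answer exponentially many adaptive threshold queries privately.

Existing results do not settle the matter. Alon et al. [1] derive online learnability from private PAC learning, but their argument needs a released hypothesis, not a bounded number of answers. The fingerprinting bounds of [4,3] need queries that distinguish all subsets of the records, which a general norm does not provide. The offline characterizations of [13], and the recent online mechanisms of Nikolov, Tang and Ullman [15] and of Nikolov and Tang [14], lose factors that depend on the size of the universe.

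In this paper we show that uniform convexity is necessary whenever the records and the queries range over a pair of dual unit balls.

**Our Contributions:**

1. **Private mechanisms yield potentials.** Suppose a $(1,\frac1{120n})$-private mechanism answers $k=\tilde O(n^4/\alpha^2)$ adaptive queries with small error $\alpha$. Then the space has a potential that is uniformly convex with exponent about $\log k/\log(1/\alpha)$ (Theorem 2). One value of $n$ suffices, and no bound depends on the dimension.
2. **A gap theorem with the optimal exponent.** At a fixed small error and under $(1,n^{-2})$-privacy, either MD-IDC answers $\exp(\Omega(n/\log n))$ queries or no mechanism answers more than $O(n^4\log n)$ (Theorem 3). In one space of the second kind, $n^4/\log^{O(1)}n$ queries can be answered (Theorem 5).
3. **Mirror Descent is nearly optimal in every space.** Let $s$ be the best exponent of uniform convexity. Among mechanisms whose sample size is polylogarithmic in $k/\delta$, the best exponent of $1/\alpha$ lies between $(s-2)/4$ and $(s+2)/2$ (Theorem 4).

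All results concern sample size, and we make no claim about running time. The example of thresholds shows that the converse fails for arbitrary sets of records and queries.

Our lower bound builds on Tardos's fingerprinting distribution [22], its use in privacy [4], and the interactive tracing attacks of [8,21]. Revealing a secret string gradually is an idea from [3]. The new step is to run such an attack in an arbitrary norm. A separation argument produces the queries, and a decoupling argument handles the fact that the mechanism sees the secret strings in advance. A recent characterization of superreflexivity by Markov type [16] is similar in spirit, but we do not use it.

**Paper Outline:** Section 2 fixes notation and collects known tools. Section 3 defines the problem, recalls the guarantee of MD-IDC and proves the converse. Section 4 derives the gap theorem and the exponent bounds, and shows that the gap is sharp.

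## 2 Notation and Preliminaries

Throughout, $X\neq\{0\}$ is a real Banach space with unit ball $B_X$ and dual unit ball $B_{X^*}$. We write $f(x)=\langle f,x\rangle$.

**Definition 1 (Potential).** For $s\ge2$, an *$s$-potential of range $D$* is a continuous function $\Psi:B_X\to[0,D]$ such that, for all $x,y\in B_X$ and $t\in[0,1]$,
$$\Psi(tx+(1-t)y)\le t\Psi(x)+(1-t)\Psi(y)-\tfrac{t(1-t)}s\|x-y\|^s .$$
Let $s(X)\in[2,\infty]$ be the infimum of the $s$ for which one exists.

By theorems of James, Enflo and Pisier (see [17]), $s(X)<\infty$ exactly when $X$ is *superreflexive*, that is, when it has an equivalent uniformly convex norm.

**Definition 2 (Tree).** A *tree of depth $T$* is a family of *leaves* $z_\omega\in X$, indexed by a set $\Omega\subseteq\{0,1\}^T$, with the following property. For every string $u$ of length less than $T$, the convex hulls of
$$\{z_\omega:\omega\text{ begins with }u0\}\qquad\text{and}\qquad\{z_\omega:\omega\text{ begins with }u1\}$$
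are at distance at least $1$, unless one is empty. The tree is *full* if $|\Omega|=2^T$ and *dense* if $|\Omega|\ge2^{T-1}$. Its *radius* is $\max_\omega\|z_\omega\|$. For $\omega\notin\Omega$ we set $z_\omega=0$, but do not count this vector as a leaf.

**Fact 1 ([19,20,17]).** Let $s_0\ge2$. Suppose that, for all $T$, every full tree of depth $T$ has radius at least $T^{1/s_0}/A$. Then for every $s>s_0$ there is an $s$-potential whose range is bounded in terms of $A,s_0,s$ alone.

Indeed, the hypothesis bounds the sequential fat-shattering dimension of $B_X$, as a class of functions on $B_{X^*}$, by $(A/\beta)^{s_0}$ at scale $\beta$. The covering and chaining bounds of [19] then bound its sequential Rademacher complexity over $T$ rounds by $O(T^{-1/s_0}\log^{3/2}(2T))$. Theorem 4 and Lemmas 5 and 7 of [20] turn this rate into the potential.

**Fact 2 ([11, Theorem 6.20]).** There is a universal constant $K\geq 1$ with the following property. If $S$ is a sum of independent symmetric random vectors of norm at most $\Lambda$, and $\mathbb E\|S\|\le\Lambda$, then $(\mathbb E\|S\|^r)^{1/r}\le Kr\Lambda$ for all $r\ge2$.

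We also use two consequences of Jensen's inequality for independent mean-zero vectors $W_i$. Decreasing nonnegative coefficients $u_i$ does not increase $\mathbb E\|\sum u_iW_i\|$. Inserting independent random signs at most doubles it.

Finally, let $\mathcal D$ be the following distribution on $[0,1]$. With probability $1/3$ each, $p=0$, or $p=1$, or $p$ has density $1/(\pi\sqrt{p(1-p)})$. Put
$$\chi(p)=\mathbf 1[p=1]-\mathbf 1[p=0],\qquad \phi(b,p)=\frac{b-p}{\sqrt{p(1-p)}},$$
with $\phi=0$ when $p\in\{0,1\}$. For $b\sim\mathrm{Ber}(p)$, the variable $\phi(b,p)$ has mean zero and variance at most $1$.

**Lemma 1 (Fingerprinting identity, after [22,21]).** *Let $p\sim\mathcal D$, and given $p$ let $b_1,\dots,b_m$ be independent $\mathrm{Ber}(p)$ bits. For every $g:\{0,1\}^m\to\mathbb R$,*
$$\mathbb E[g(b)\chi(p)]=\pi\,\mathbb E\Big[g(b)\sum_i\phi(b_i,p)\Big].$$

*Proof.* Let $G(p)=\mathbb E[g(b)\mid p]$. Differentiation gives $\mathbb E[g(b)\sum_i\phi(b_i,p)\mid p]=\sqrt{p(1-p)}\,G'(p)$. So both sides equal $(G(1)-G(0))/3$. ∎

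## 3 Problem Definition and Overview

A dataset consists of records $x_1,\dots,x_n\in B_X$, with mean $x^*=\frac1n\sum_jx_j$. In round $t=1,\dots,k$, an analyst who has seen the earlier answers submits $f_t\in B_{X^*}$. The mechanism returns $a_t\in[-1,1]$.

**Definition 3 (Privacy and accuracy).** A mechanism is *$(\epsilon,\delta)$-private* if, for every analyst and every two datasets differing in one record, the transcript distributions $P,P'$ satisfy $P(O)\le e^\epsilon P'(O)+\delta$ for all events $O$. It is *$\alpha$-accurate for $k$ queries* if $\mathbb E\max_t|a_t-f_t(x^*)|\le\alpha$ for every dataset and every analyst.

In [10] the private input is the vector $x^*$ itself. A mechanism that hides changes of norm $2/n$ in $x^*$, as MD-IDC does, is private in our sense. Our lower bounds therefore apply to such mechanisms too.

### 3.1 Mirror Descent based Query Release

With an $s$-potential of range $D$, Mirror Descent has regret at most $2D^{1/s}T^{1-1/s}$ over $T$ rounds [20, Lemma 2]. As an IDC at error $\alpha$, it therefore makes $O_s(D\alpha^{-s})$ updates. In our normalization, the resulting guarantee is as follows.

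**Theorem 1 (MD-IDC [10,6]).** *Suppose $X$ has an $s$-potential of range $D$, and let $\alpha,\delta\le1/2$. Then MD-IDC is $(1,\delta)$-private and $\alpha$-accurate for $k$ queries with*
$$n=O_s\big(\sqrt D\,\alpha^{-(s+2)/2}\log(1/\delta)\log(k/\alpha)\big).$$

### 3.2 The Converse

**Theorem 2 (Converse).** *There is a universal constant $C\ge1$ such that the following holds in every Banach space $X$. Let $n\ge1$, $k\ge2$ and $0<\alpha\le1/10$ satisfy*
$$k/\ln k\ge n^4/\alpha^2,\qquad \rho:=C\alpha\ln(1/\alpha)<1 .$$
*Suppose some $(1,\frac1{120n})$-private mechanism on $n$ records is $\alpha$-accurate for $k$ queries. Then:*

*(a) For every integer $J\ge0$, every full tree of depth $2k^J$ has radius at least $\rho^{-J}/(Cn^2)$.*

*(b) For every $s>\ln k/\ln(1/\rho)$, the space $X$ has an $s$-potential whose range is bounded in terms of $n,k,\alpha,s$ alone.*

Every finite-dimensional space has some potential. In that case, the content of the theorem is that its bounds do not depend on the dimension.

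The proof measures the size of a sum of many trees. Let $N$ be the least power of two with $N\ge10^5n^2$. Given $N$ dense trees $z^1,\dots,z^N$ of depth $T$, draw independent uniform signs $\xi_i$ and strings $\omega^i\in\{0,1\}^T$. The *size* of the tuple is
$$\max\Big\{\mathbb E\Big\|\sum_i\xi_iz^i_{\omega^i}\Big\|,\ \max_{i,\omega}\|z^i_\omega\|\Big\}.$$
Let $\lambda(T)$ be the infimum of the sizes of all such tuples. It is finite, since trees exist on any line.

**Proposition 1.** *Under the hypotheses of Theorem 2, $\lambda(T)\le\rho\,\lambda(kT)$ for every $T\ge2$.*

*Proof of Theorem 2.* A dense tree of depth at least $2$ has two leaves at distance at least $1$. Hence $\lambda(T)\ge1/2$ for $T\geq 2$, and Proposition 1 gives $\lambda(2k^J)\ge\rho^{-J}/2$. A tuple of $N$ copies of a full tree has size at most $N$ times its radius. This proves (a).

Put $s_0=\ln k/\ln(1/\rho)\ge2$. A full tree contains full trees of all smaller depths. So by (a), a full tree of any depth $T$ has radius at least $(T/2k)^{1/s_0}/(Cn^2)$. Fact 1 gives (b). ∎

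To prove Proposition 1, we use $N$ random leaves as secret *keys* and let each record be a random subset sum of the keys. The analyst knows the keys but not the subsets. In each round it spends $T$ bits of every key to ask a disguised counting query. The signal in this query is of order $\lambda(T)$, while the records have norm about $\lambda(kT)$. If these quantities were comparable, the analyst would learn which keys occur in the dataset, which privacy forbids when $N\gg n^2$.

### 3.3 Constructing the Queries

Fix a set $U$ of at most $N$ indices. For each $i\in U$, fix a tree and a prefix with at least $T\ge 2$ levels below it. For $d\in\{0,1\}^T$, let $K_i(d)$ be the convex hull of the leaves below that prefix followed by $d$. If there are no such leaves, call $d$ *void* and put $K_i(d)=\{0\}$.

**Lemma 2.** *Suppose that, for each $i\in U$, at most a quarter of the strings are void. Let $D=(D_i)_{i\in U}$ be independent uniform strings in $\{0,1\}^T$. There is a map $D\mapsto F(D)\in B_{X^*}$ such that, with $g_i(d)=\mathbb E[F\mid D_i=d]-\mathbb EF$,*
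$$\mathbb E\min_{z\in K_i(D_i)}\langle g_i(D_i),z\rangle\ \ge\ \theta:=\frac{\lambda(T)}{8N}\qquad\text{for every }i\in U.$$

*Proof.* Consider the random vectors $\sum_iu_iW_i$, where $u$ is a probability vector, $W_i=Y_i(D_i)-\mathbb EY_i(D_i)$, and $Y_i$ is any selection with $Y_i(d)\in K_i(d)$. They form a convex set $\mathcal Y\subset L_1(X)$, namely the convex hull of a union of convex sets. We claim that each has norm $a:=\mathbb E\|\sum u_iW_i\|\ge\theta$.

Since $\sum_i\lfloor2Nu_i\rfloor\ge N$, there are integers $0\le n_i\le2Nu_i$ with sum $N$. Let $W'_1,\dots,W'_N$ be independent, with $n_i$ of them distributed as $W_i$. Convexity, applied to one $i$ at a time, gives
$$\mathbb E\Big\|\sum_lW'_l\Big\|\le\mathbb E\Big\|\sum_in_iW_i\Big\|\le2Na .$$
Hence $\mathbb E\|W'_l\|\le2Na$ for each $l$, and $\mathbb E\|\sum_l\xi_lW'_l\|\le4Na$.

View $W'_l$ as a family indexed by $\{0,1\}^T$. Delete the void strings and the strings at which $\|W'_l\|>8Na$. Each deletion removes at most a quarter of the strings. What remains is a dense tree, because convex combinations and translations preserve the separation in Definition 2. Setting the deleted vectors to zero does not increase the average over signs. So these $N$ trees have size at most $8Na$, which proves the claim.

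By the Hahn–Banach theorem, there is $F$ with values in $B_{X^*}$ such that $\mathbb E\langle F,W\rangle\ge\theta$ for all $W\in\mathcal Y$. For $W=W_i$ this reads $\mathbb E\langle g_i(D_i),Y_i(D_i)\rangle\ge\theta$. Now let $Y_i(d)$ attain the minimum in the statement. ∎

### 3.4 The Attack

We now prove Proposition 1. Fix $N$ dense trees of depth $kT$ with size $\Lambda\le2\lambda(kT)$.

**Keys.** Draw the signs $\xi_i$ and the strings $\omega^i$, and split each $\omega^i$ into blocks $\omega^i_1,\dots,\omega^i_k$ of length $T$. Put $Z_i=\xi_iz^i_{\omega^i}$. Let $I_i$ indicate that $\omega^i$ indexes a leaf, so $\mathbb EI_i\ge1/2$.

For round $t$, define $K_{ti}(d)$ as in Section 3.3, using the tree $\xi_iz^i$ and the prefix $\omega^i_{<t}$. Let $U_t$ be the set of $i$ for which at most a quarter of the strings are void. Lemma 2 gives maps $F_t$ and $g_{ti}$ that depend only on $(\xi,\omega_{<t})$. We regard $F_t$ as a function of $N$ strings that ignores those outside $U_t$. Thus $g_{ti}=0$ for $i\notin U_t$, and we take $F_t=0$ if $U_t$ is empty.

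**Dataset.** Independently of the keys, draw independent $q_1,\dots,q_N\sim\mathcal D$. Given these, draw independent bits $\sigma_{ji}\sim\mathrm{Ber}(q_i)$. Put $r=\ln(1/\alpha)$, $R=eKr\Lambda$, and
$$S_j=\sum_i\sigma_{ji}Z_i,\qquad x_j=\frac{S_j}{\max(R,\|S_j\|)},\qquad w_i=\frac1n\sum_j\sigma_{ji},\qquad v=\sum_iw_iZ_i .$$
We have $\|x_j-S_j/R\|\le(\|S_j\|/R)^r$. Fact 2 therefore gives
$$\mathbb E\|x^*-v/R\|\le e^{-r}=\alpha.\tag{1}$$

> **Algorithm 1** The analyst (knows the keys, but not $q$ or $\sigma$)
>
> Give every key score $0$, and set $A_1=\{1,\dots,N\}$. For $t=1,\dots,k$:
> 1. Draw $p_t\sim\mathcal D$ and independent bits $b_{t1},\dots,b_{tN}\sim\mathrm{Ber}(p_t)$.
> 2. If $i\in A_t$ and $b_{ti}=1$, set $D_{ti}=\omega^i_t$. Otherwise let $D_{ti}$ be a fresh uniform string.
> 3. Ask the query $F_t(D_t)$ and receive $a_t$.
> 4. Add $a_t\phi(b_{ti},p_t)$ to the score of each $i\in A_t$.
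> 5. *Accuse* each $i\in A_t$ whose score exceeds $6\sqrt k$. The remaining keys form $A_{t+1}$.

Let $y_i$ indicate that key $i$ is ever accused. For a set $A$ of keys, let $\bar F_t(A)$ be the average of $F_t(D)$ when $D_i=\omega^i_t$ for $i\in A$ and the other strings are uniform. We bound the *total signal*
$$\Phi=\sum_{t=1}^k\big\langle\bar F_t(A_t)-\bar F_t(\emptyset),\,v\big\rangle$$
from both sides.

**Lemma 3 (Accuracy bounds the signal).** $\mathbb E\Phi\le3R\,(2\alpha k+7\pi N\sqrt k)$.

*Proof.* Fix the keys, the dataset, the earlier rounds, the fresh strings and the mechanism's coins. Then $a_t$ is a function of $(b_{ti})_{i\in A_t}$. Lemma 1, accuracy and (1) give
$$\pi\,\mathbb E\Big[a_t\sum_{i\in A_t}\phi(b_{ti},p_t)\Big]=\mathbb E[a_t\chi(p_t)]\ge\frac1{3R}\,\mathbb E\big\langle\bar F_t(A_t)-\bar F_t(\emptyset),v\big\rangle-2\alpha .$$
Sum over $t$. The left side becomes $\pi$ times the expected sum of the final scores. Each final score is at most $6\sqrt k+\max_t|\phi(b_{ti},p_t)|$. This maximum has second moment at most $k$, so its mean is at most $\sqrt k$. ∎

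**Lemma 4 (Privacy leaves many keys unaccused).** $\mathbb E\sum_iw_iI_i(1-y_i)\ge N/12$.

*Proof.* Suppose $q_i=0$. Then the dataset does not depend on $\omega^i$, and the rounds before $t$ depend on it only through $\omega^i_{<t}$. Condition on the signs, the dataset, the other keys, $\omega^i_{<t}$, the earlier rounds and $p_t$. The block $\omega^i_t$ is still uniform, so $D_t$ has the same law for both values of $b_{ti}$. Hence $a_t$ is conditionally independent of $b_{ti}$. The score of $i$ is therefore a martingale whose increments have second moment at most $1$. By Chebyshev's inequality,
$$\Pr[y_i=1,\ q_i=0]\le1/36.\tag{2}$$

Next fix a record $j$, and put $\phi_i=\phi(\sigma_{ji},q_i)$. Let $y'$ be the result of the attack when $x_j$ is replaced by $0$. Given the keys, $q$ and $\sigma$, apply privacy to the statistic $\max(0,\sum_iy_i\phi_i)$, which is at most $\sum_i|\phi_i|$. With $\delta=1/(120n)$ we get
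$$\mathbb E\sum_iy_i\phi_i\le e\,\mathbb E\Big|\sum_iy'_i\phi_i\Big|+\delta\,\mathbb E\sum_i|\phi_i|\le e\sqrt N+\delta N .$$
The last step holds because, given $q$, the $\phi_i$ are independent of each other and of $y'$.

Sum over $j$ and apply Lemma 1 to each column of $\sigma$. This gives
$$\sum_i\mathbb E[y_i\chi(q_i)]\le\pi n\,(e\sqrt N+\delta N)\le N/36+N/36 .$$
Together with (2), it follows that $\sum_i\Pr[y_i=1,q_i=1]\le N/12$. On the other hand, $\Pr[q_i=1,I_i=1]\ge1/6$, and $q_i=1$ implies $w_i=1$. Subtracting proves the lemma. ∎

It remains to show that unaccused keys produce signal. This is not immediate from Lemma 2. The mechanism sees the records from the start, so $A_t$ may depend on blocks that have not yet been used. We therefore prove a bound that is uniform over all possible accusation times.

**Lemma 5 (Unaccused keys produce signal).** $\mathbb E\Phi\ge k\lambda(T)/192-O(\Lambda N\sqrt{k\ln k})$.

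*Proof.* For a set $S$ of keys, put $v_S=\sum_{i\in S}w_iZ_i$ and
$$\Phi_S=\sum_t\big\langle\bar F_t(A_t\cap S)-\bar F_t(\emptyset),v_S\big\rangle .$$
Since $w\in[0,1]^N$ is independent of the keys, $\mathbb E\|v_S\|\le\Lambda$.

*Reduction to single keys.* If $S$ is the disjoint union of $S_1$ and $S_2$, then $\Phi_S=\Phi_{S_1}+\Phi_{S_2}+E_1+E_2$, where
$$E_1=\sum_t\big\langle\bar F_t(A_t\cap S)-\bar F_t(A_t\cap S_1),v_{S_1}\big\rangle$$
and $E_2$ is symmetric.

The sequence $(A_t\cap S)_{t\le k}$ has at most $k^{|S|}$ possible values. Substitute one fixed value into $E_1$. Condition on $w$, $\xi$ and the strings $\omega^i$ with $i\notin S_2$, and reveal the remaining strings block by block. Averaging $\bar F_t(A_t\cap S)$ over the $t$-th blocks of the keys in $S_2$ gives $\bar F_t(A_t\cap S_1)$. So the sum is a martingale with increments bounded by $2\|v_{S_1}\|$.

Azuma's inequality and the bound on a maximum of subgaussian variables now give, for the actual random sequence,
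$$\mathbb EE_1\ge-2\Lambda\sqrt{2k|S|\ln k}.$$
The same bound holds for $E_2$. Halve the set of all keys repeatedly. There are $N/2^l$ sets of size $2^l$, and $\sum_l(N/2^l)2^{l/2}=O(N)$. Thus
$$\mathbb E\Phi\ge\sum_i\mathbb E\Phi_{\{i\}}-O(\Lambda N\sqrt{k\ln k}).\tag{3}$$

*A single key.* Put
$$\psi_{ti}=\min_{z\in K_{ti}(\omega^i_t)}\langle g_{ti}(\omega^i_t),z\rangle .$$
This variable depends only on $(\xi,\omega_{\le t})$, and $|\psi_{ti}|\le2\Lambda$. By Lemma 2, its mean given $(\xi,\omega_{<t})$ is at least $\theta\,\mathbf 1[i\in U_t]$.

If $I_i=1$, then $Z_i\in K_{ti}(\omega^i_t)$ for every $t$. If $I_i=0$, then $Z_i=0$. In both cases
$$\Phi_{\{i\}}\ge w_iI_i\sum_{t:\,i\in A_t}\psi_{ti}.$$
This sum runs over an initial segment of the rounds. Doob's maximal inequality, applied to the $\psi_{ti}$ minus their conditional means, gives
$$\mathbb E\Phi_{\{i\}}\ge\theta\,\mathbb E\big[w_iI_i\cdot\#\{t:i\in A_t\cap U_t\}\big]-4\Lambda\sqrt k .$$

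Consider a round in which $\omega^i_{<t}$ has a leaf below it but $i\notin U_t$. The next block is void with probability more than $1/4$, and after a void block no further such round occurs. Hence $\mathbb E[I_i\cdot\#\{t:i\notin U_t\}]\le4$.

An unaccused key belongs to every $A_t$. By Lemma 4,
$$\sum_i\mathbb E\Phi_{\{i\}}\ge\theta N(k/12-4)-4\Lambda N\sqrt k .$$
Since $k\ge100$ and $\theta N=\lambda(T)/8$, the lemma follows from (3). ∎

*Proof of Proposition 1.* The hypothesis on $k$ gives $N\sqrt{(\ln k)/k}=O(\alpha)$. Lemmas 3 and 5 then give
$$\lambda(T)=O(\alpha R)=O(\alpha\ln(1/\alpha))\,\lambda(kT),$$
with universal constants. ∎

## 4 Applications

### 4.1 A Gap Theorem and the Optimal Exponent

Let $k_X(n,\alpha)$ be the supremum of the $k$ for which some $(1,n^{-2})$-private mechanism on $n$ records is $\alpha$-accurate for $k$ queries.

**Theorem 3 (Gap).** *There is a universal $\alpha_0>0$ such that, for every Banach space $X$ and every fixed $0<\alpha\le\alpha_0$, the following holds as $n\to\infty$.*

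1. *If $X$ is superreflexive, then $k_X(n,\alpha)\ge\exp(\Omega(n/\log n))$, and MD-IDC achieves this bound.*
2. *If $X$ is not superreflexive, then $k_X(n,\alpha)=O(n^4\log n)$, with a constant that depends only on $\alpha$.*

*Proof.* The first part is Theorem 1. For the second, choose $\alpha_0\le 1/10$ so that $\rho<1$, and let $n\ge120$. If $k/\ln k\ge n^4/\alpha^2$ were feasible, Theorem 2 would give a potential. ∎

We next let the error tend to zero. Let $\kappa(X)$ be the infimum of the $\kappa$ such that, for all $k$ and all $\alpha,\delta\le1/2$, some $(1,\delta)$-private mechanism is $\alpha$-accurate for $k$ queries with
$$n=O\big(\alpha^{-\kappa}\log^{O(1)}(k/(\alpha\delta))\big).$$

**Theorem 4 (Exponent).** *For every Banach space $X$,*
$$\frac{s(X)-2}4\ \le\ \kappa(X)\ \le\ \frac{s(X)+2}2 .$$
*In particular, MD-IDC with a suitable potential achieves every exponent larger than $2\kappa(X)+2$.*

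*Proof.* The upper bound is Theorem 1. For the lower bound, let $\kappa>\kappa(X)$ and $\eta>0$. Put $\delta=\alpha^\kappa/120$ and $k=\lceil\alpha^{-4\kappa-2-\eta}\rceil$. For small $\alpha$ there is a mechanism with $n\le\alpha^{-\kappa}$, and it satisfies the hypotheses of Theorem 2. Letting $\alpha\to0$ gives $s(X)\le4\kappa+2+\eta$. ∎

We do not know whether the factor $1/4$ in Theorem 4 can be improved for superreflexive spaces. The exponent $4$ in Theorem 3 cannot, as we show next.

### 4.2 Online Query Release without a Potential

Let $V$ be the space of eventually constant real sequences $z=(z(0),z(1),\dots)$ with $z(0)=0$. Write $\mathrm{Var}(z)=\sum_{u\ge1}|z(u)-z(u-1)|$. For $l\in\mathbb Z$, put
$$\|z\|_{(l)}=\max\{2^l\|z\|_\infty,\ 2^{-l}\mathrm{Var}(z)\},\qquad \|z\|=\inf\Big\{\Big(\sum_l\|z_l\|_{(l)}^2\Big)^{1/2}:\ z=\sum_lz_l\Big\},$$
where the decompositions are finite. Let $X_0$ be the completion of $V$. It is one of the interpolation spaces studied by Pisier and Xu [18].

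Since $\|z\|_\infty\le2^{-|l|}\|z\|_{(l)}$, we have $\|z\|_\infty\le2\|z\|$. So the vectors $2\cdot\mathbf 1_{[u,\infty)}$, for $1\le u\le2^T$, form a full tree of depth $T$ and radius at most $2$. Along the node averages of such a tree, rescaled into the unit ball, the mean of a potential would grow by a constant at each level. Hence $X_0$ has no potential.

**Theorem 5 (Sharpness).** *In the non-superreflexive space $X_0$, for all $k$ and all $\alpha,\delta\le1/2$, some $(1,\delta)$-private mechanism is $\alpha$-accurate for $k$ queries once*
$$n\ge\alpha^{-O(1)}k^{1/4}\log^{O(1)}(k/\delta).$$
*Hence $k_{X_0}(n,\alpha)=n^{4+o(1)}$ for every fixed $\alpha\le\alpha_0$.*

We write a query as an average over the places where the data cross a level. We sample one crossing privately and locate it just precisely enough to answer. This gives a nearly unbiased answer to queries that are fixed in advance. Independent copies then handle adaptivity. It suffices to achieve error $O(\alpha)$.

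**Locating a crossing.** A *cut* $i\ge1$ separates the positions $u\le i$ from the positions $u>i$. A finite set of cuts divides the positive integers into *pieces*. The next lemma adapts the online interior point method of [3].

**Lemma 6.** *Let the private input be a nondecreasing function $H:\mathbb Z_{\ge0}\to[0,1]$ with $H(a)=0$ and $H(b)=1$ for some $a<b$. Let $m\geq 1$ be an integer, let $\epsilon,\delta\le1/2$, and let $\Delta\le\epsilon/(64\ln(2km/\delta))$. There is a procedure that receives finite sets of cuts $P_1,\dots,P_k$ online and returns positions $u_1,\dots,u_k$, with these properties.*

*(a) It is $(\epsilon,\delta)$-private against adaptive analysts when adjacency means $\|H-H'\|_\infty\le\Delta$.*

*(b) If the sets $P_t$ are fixed in advance, then every $u_t$ lies in a piece of $P_t$ that meets $(a,b]$, except with probability $\delta+\frac1m\sum_t|P_t\cap(a,b)|$.*

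*Proof.* To *probe* a set $P$, test whether $\min_{i\in P}|H(i)-\frac12|\le\frac14$, taking the minimum to be $\frac12$ for empty $P$. All tests use one instance of AboveThreshold, which halts at the first "yes". After a "no", reveal which $i\in P$ have $H(i)<\frac12$. Over $km$ tests, AboveThreshold is $\epsilon$-private, and it is correct up to an additive $\frac18$ except with probability $\delta$ [5, Theorems 3.23 and 3.24].

In round $t$, sort $P_t$ and probe the set of every $m$-th cut, starting from a uniformly random offset. On "yes", give up and return $1$ from then on. On "no", we learn in which gap between probed cuts $H$ passes $\frac12$. Probe the at most $m-1$ cuts in that gap one at a time. If a cut $i$ receives "yes", return $i$ in this and all later rounds. Otherwise we know which piece contains $\min\{u:H(u)\ge\frac12\}$, and we return the first position of that piece.

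When the tests are correct, a "yes" requires a probed cut in $(a,b)$. Each cut belongs to the first probe of its round with probability $1/m$. This proves (b).

For (a), fix the analyst's coins and the offsets, and consider the runs on $H$ and $H'$ in which all tests say "no". They agree up to the first probe at which the revealed sets differ. At that probe the tested value is at most $\Delta<\frac18$, so AboveThreshold halts by then except with probability $\delta$. When it does, the transcript is the same function of the halting time under both inputs. ∎

**Decomposing the data.** By a fixed rule, approximate each record $x_j$ within $\alpha$ by a finite sum $\sum_lz_{jl}$ with $\sum_l\|z_{jl}\|_{(l)}^2\le1$. Round each nonzero $\|z_{jl}\|_{(l)}$ up to a power of two $h_{jl}$. For a *cell* $e=(l,h)$, let $\mu_e$ be the fraction of records with $h_{jl}=h$, and put
$$y_e=\frac1n\sum_{j:\,h_{jl}=h}\frac{2^lz_{jl}}h .$$
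Then
$$\|y_e\|_\infty\le\mu_e,\qquad\mathrm{Var}(y_e)\le4^l\mu_e,\qquad\sum_eh^2\mu_e\le4,\qquad\sum_h\mu_{(l,h)}\le1.\tag{4}$$
Changing one record changes each $y_e$ by at most $\gamma=2/n$ in the supremum norm.

**Decomposing a query.** Let $f\in B_{X_0^*}$, and let $b_l$ be its norm on $(V,\|\cdot\|_{(l)})$. Then $\sum_lb_l^2\le1$. By the Hahn–Banach theorem, $f=f'_l+f''_l$ on $V$, with
$$|f'_l(z)|\le2^lb_l\|z\|_\infty,\qquad|f''_l(z)|\le2^{-l}b_l\mathrm{Var}(z).$$
Choose $M=2^L\in[1/\alpha,2/\alpha)$ and define
$$G_l=2^l(f'_{l+L}-f'_{l-L})=2^l(f''_{l-L}-f''_{l+L}),\qquad\beta_l=M(b_{l-L}+b_{l+L}).$$
Write $G_l[u]=G_l(\mathbf 1_{[u,\infty)})$. We have $\sum_l\beta_l^2\le4M^2$, and the two expressions for $G_l$ give
$$|G_l(z)|\le4^l\beta_l\|z\|_\infty,\qquad\sum_u|G_l[u+1]-G_l[u]|\le4^l\beta_l,\qquad|G_l[u]|\le\beta_l.\tag{5}$$

The remainder $f-2^{-l}G_l=f'_{l-L}+f''_{l+L}$ has norm at most $\beta_l/M^2$ on $(V,\|\cdot\|_{(l)})$. By Cauchy–Schwarz,
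$$f(x^*)=\sum_e4^{-l}h\,G_l(y_e)+O(\alpha).\tag{6}$$
We also need, for $w>0$,
$$\sum_eh\beta_l\mu_e\le4M,\qquad\sum_eh\beta_l\min(w,\mu_e)\le16M\sqrt w.\tag{7}$$
The first bound follows from (4) by Cauchy–Schwarz. For the second, put $m_l^2=\sum_hh^2\mu_{(l,h)}$. Summing over powers of two gives $\sum_h\min(hw,m_l^2/h)\le4m_l\sqrt w$, and $\sum_l\beta_lm_l\le4M$.

**Crossings.** Set $w_0=\alpha^4$, $r_0=\alpha^{10}$, $\zeta=\alpha^6$ and $m=\lceil k/\zeta^3\rceil$. Fix a sequence $y$ and a level $c$. For a sign $\sigma$, write $v=\sigma(y-c)$.

An interval $[a,b]$ is a *$\tau$-crossing* of sign $\sigma$ if $v(a)\le-\tau$, $v(b)\ge\tau$, and $|v|<\tau$ on $(a,b)$. Distinct $\tau$-crossings share at most an endpoint, and their signs alternate. Their number $\nu(\tau)$ is nonincreasing in $\tau$ and at most $\mathrm{Var}(y)/(2\tau)$.

Given $w\in[w_0,2w_0]$ and $r\in[r_0,2r_0]$, a $(w+r)$-crossing is *clean* if there are no $a\le i<i'\le b$ with $v(i)\ge w-r$ and $v(i')\le-w+r$. Its *profile* $H$ is $0$ before $a$. For $i\ge a$, $H(i)$ is the number
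$$\frac12+\frac{\max_{a\le i'\le i}v(i')-w}{2r_0}$$
clipped to $[0,1]$. Thus $H$ is nondecreasing, $H(a)=0$ and $H(b)=1$.

> **Algorithm 2** One sketch, with parameters $\epsilon\le1/2$ and $\delta\le\zeta^2$
>
> 1. Draw $c\in[-1,1]$ and $w\in[w_0,2w_0]$ uniformly. Draw $r\in[r_0,2r_0]$ with density proportional to $\exp(\epsilon r/\gamma)$.
> 2. Select at most one crossing, giving each clean crossing of each $y_e$ probability $w_0h^24^{-l}/4$. If none is selected, answer $0$ to every query.
> 3. Otherwise, release its cell $(l,h)$ and its sign $\sigma$, and start the procedure of Lemma 6 on its profile.
> 4. On a query $f$, greedily choose at most $4^l/\zeta$ cuts so that $G_l[\cdot]$ has variation at most $\zeta\beta_l$ on each piece. Obtain a position $u$ from Lemma 6. Answer $8\sigma G_l[u]/(w_0h)$, clipped to $[-\alpha^{-11},\alpha^{-11}]$.

By (4), cell $e$ is selected with probability at most $h^2\mu_e/8$, and these probabilities sum to at most $1/2$. The cuts in Step 4 exist by (5).

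**Lemma 7.** *Suppose $n\ge64\ln(2km/\delta)/(\epsilon r_0)$. Then Algorithm 2 is $(2\epsilon,6\delta)$-private. For every fixed sequence of $k$ queries, its $t$-th answer has mean $f_t(x^*)+O(\alpha)$.*

*Proof of privacy.* Let $y_e$ and $y'_e$ come from adjacent datasets. Fix $c$ and $w$, and suppose $r'=r-\gamma\ge r_0$. Let $[a,b]$ be a clean crossing for $(y_e,r)$.

Then $[a,b]$ contains a $(w+r')$-crossing $[a',b']$ of $y'_e$ with the same sign. It contains no $i<i'$ with $v'(i)\ge w-r'$ and $v'(i')\le-w+r'$. So $[a',b']$ is clean, and $v'<w-r_0$ on $[a,a')$. Its profile is therefore unchanged if the running maximum starts at $a$. Hence the two profiles differ by at most $\Delta=\gamma/(2r_0)$. This matching of crossings is injective and preserves the cell and the sign.

The density of $r$ is $e^\epsilon$ times the density at $r'$, and $\Pr[r<r_0+\gamma]\le\delta$. By Lemma 6(a), every set $O$ of transcripts in which a crossing is selected satisfies
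$$P(O)\le\delta+e^\epsilon(e^\epsilon P'(O)+\delta)\le e^{2\epsilon}P'(O)+3\delta .$$
Let $\bot$ be the event that nothing is selected. Apply the same bound, with the datasets exchanged, to its complement. Since $1-P(\bot)\le\frac12\le P'(\bot)$,
$$P(\bot)-P'(\bot)\le(e^{2\epsilon}-1)(1-P(\bot))+3\delta\le(e^{2\epsilon}-1)P'(\bot)+3\delta .$$
Adding the two bounds proves privacy.

*Proof of the bound on the mean.* Let $\Gamma=8\beta_l/(w_0h)$ for the selected cell, and $\Gamma=0$ on $\bot$. The answer is bounded by $\Gamma$, and
$$\mathbb E\Gamma^2\le\sum_e8\mu_e\beta_l^2/w_0^2=O(\alpha^{-10}).$$
First suppose that $u=b$ and that there is no clipping. The mean answer is then
$$\sum_e4^{-l}h\ \mathbb E_{w,r}\int_{-1}^1\ \sum_{\text{clean crossings of }y_e}\sigma\,G_l[b]\ dc.\tag{8}$$
We account for four errors.

*Unclean crossings.* Every $(w+r)$-crossing contains a $(w-r)$-crossing, and an unclean one contains at least two. So at most $\nu(w-r)-\nu(w+r)$ crossings are unclean. The average of this quantity over $w$ is at most $(2r/w_0)\,\nu(w_0/2)\le4r_04^l\mu_e/w_0^2$. By (5) and (7), including all crossings in (8) changes it by $O(Mr_0/w_0^2)=O(\alpha)$.

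*Reconstruction.* With all crossings included, the integral in (8) equals $G_l(\tilde y_e)$, where
$$\tilde y_e=\int_{-1}^1\sum_{\text{crossings}}\sigma\,\mathbf 1_{[b,\infty)}\,dc .$$
The integrand at position $i$ lies in $\{-1,0,1\}$. It equals $\mathbf 1[y_e(i)>c]-\mathbf 1[0>c]$ unless $c$ is within $w+r$ of $0$ or of $y_e(i)$. Both expressions vanish when $|c|>\mu_e$, and the second integrates to $y_e(i)$. So $\|\tilde y_e-y_e\|_\infty=O(\min(w_0,\mu_e))$. By (5), (6) and (7), the quantity (8) is $f(x^*)+O(\alpha+M\sqrt{w_0})=f(x^*)+O(\alpha)$.

*Position.* When the procedure of Lemma 6 succeeds,
$$|G_l[u]-G_l[b]|\le\zeta\beta_l+\sum_{a<i<b}|G_l[i+1]-G_l[i]| .$$
The first term changes the mean by at most $\zeta\,\mathbb E\Gamma=O(\alpha)$. A given $i$ is interior to at most one crossing of $y_e$, and only for a set of levels of measure $O(\min(w_0,\mu_e))$. By (5) and (7), the second term changes the mean by $O(M\sqrt{w_0})=O(\alpha)$.

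*Failure and clipping.* Crossings of $y_e$ exist only if $|c|\le\mu_e$. So the expected number of cuts interior to the selected crossing, over all rounds, is at most
$$k\sum_e\frac{w_0h^24^{-l}}4\cdot\frac{4^l}\zeta\cdot\mu_e\le\frac k\zeta .$$
By Lemma 6(b), the procedure fails with probability at most $2\zeta^2$. By Cauchy–Schwarz, failures change the mean by $O(\zeta\alpha^{-5})=O(\alpha)$. Clipping changes it by at most $\alpha^{11}\mathbb E\Gamma^2=O(\alpha)$. ∎

*Proof of Theorem 5.* We use the method of Hassidim et al. [9], which protects the random seeds from the analyst. Run $Q$ independent copies of Algorithm 2 and give every query to all of them.

Fix the dataset. The $t$-th answer of a copy is then a function of its seed, determined by $f_1,\dots,f_t$ and bounded by $\alpha^{-11}$. By Lemma 7, its mean over a fresh seed is $f_t(x^*)+O(\alpha)$.

Bassily et al. [2] show that the means of $k$ adaptively chosen $[-1,1]$-valued functions can all be estimated within $\eta$, with probability $1-\alpha$, from their values on
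$$Q=\sqrt k\,\eta^{-2}\log^{O(1)}(k/(\eta\alpha))$$
independent samples. Apply this to the seeds with $\eta=\alpha^{12}$, and clip the resulting answers to $[-1,1]$. The mechanism is then $O(\alpha)$-accurate against adaptive analysts.

The dataset is accessed only through the $Q$ copies. The advanced composition theorem holds for interleaved interactive mechanisms [12,23]. So it suffices to run each copy with parameters $\Theta(1/\sqrt{Q\log(1/\delta)})$ and $\min\{\zeta^2,\delta/(12Q)\}$. Lemma 7 now gives the stated bound on $n$. The last assertion follows from this bound and Theorem 3. ∎
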